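# Sharp and Minimax-Optimal Gaps for Hierarchy-Free Approximation of Bilevel Programs With Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Yu, Liu, Wang and Nie (2023) enclose the value of a bilevel program with equilibrium constraints between the values of a $T$-step Cournot game and a $T$-step monopoly model. When the followers' update is twice differentiable and contracts by $\eta^{1/2}$, they bound the two gaps by $O(\eta^{T/2})$ and $O(T\eta^{T/2})$. We show, without any differentiability, that the worst-case gaps are $\Theta(\eta^{T})$ and $\Theta(\eta^{T/2})$, and we find the exact leading constant of the first. We then optimize over first-order ways of looking $T$ steps ahead. The best achievable Cournot gap is of order $\rho^{2T}$ for an explicit $\rho$, with upper and lower bounds that agree up to an absolute constant for every horizon and condition number. A monopoly model with a fixed smooth penalty attains the same rate from below. In terms of the lower-level condition number $\kappa$, the horizon for accuracy $\varepsilon$ falls from about $2\kappa^2\log(1/\varepsilon)$ to about $0.65\,\kappa\log(1/\varepsilon)$. We also extend the bounds for the original models to lower levels with multiple equilibria.

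## 1 Introduction

A planner who sets tolls or capacities must take into account the equilibrium that self-interested users will then reach. The resulting problem is the bilevel program
$$
\min_{x\in X,\ y^*\in Y}\ l(x,y^*)\quad\text{s.t.}\quad \langle f(x,y^*),y-y^*\rangle\ge 0\quad\forall y\in Y, \tag{1.1}
$$
whose lower level is a variational inequality (VI).

Li et al. (2023) replace (1.1) with two single-level problems in which the leader simulates only $T$ projected steps of the followers. Their $T$-step Cournot game gives an upper bound and their $T$-step monopoly model gives a lower bound. Let $f(x,\cdot)$ be $\gamma$-strongly monotone and $L$-Lipschitz, let $r$ be the step size, and put $\eta=1-2\gamma r+r^2L^2$. Their main result (Theorem 5.7 there) states that the two gaps are
$$
O(\eta^{T/2})\qquad\text{and}\qquad O\big((T+1)\eta^{T/2}\big). \tag{1.2}
$$
It requires a strongly convex reduced objective and a twice differentiable projected step.

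This leaves three questions. A projection is usually not differentiable where a constraint becomes active, so does the theorem hold without that assumption? Are the rates (1.2) the true ones? And how small could the gaps be if the $T$ steps were used as well as possible?

**Our contribution.** We answer these questions as follows.

1. For the original models with merely Lipschitz data, we square the Cournot rate and remove the factor $T+1$ from the monopoly rate. The Cournot bound has the exact asymptotic constant, and the monopoly bound is attained within a factor of two (Theorem 5.3).
2. With $\kappa=L/\gamma$, let
$$
\beta=\arccos\frac1\kappa,\qquad \rho=2\sin\frac{\pi\beta}{4\pi-2\beta}=1-\frac{4}{3\sqrt3\,\kappa}+O(\kappa^{-2}). \tag{1.3}
$$
For smooth $f$ and any closed convex $Y$, we construct $T$-step upper and lower bounds that both have gap $O(\rho^{2T})$ (Theorem 5.4).
3. We prove that no first-order look-ahead improves these gaps by more than an absolute constant (Theorem 5.5).
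4. We replace strong monotonicity by an error bound, which allows multiple equilibria, a case that Li et al. leave open (Theorem B.2).

**Organization.** Section 2 defines the models, Section 3 reviews earlier work, and Section 4 works through an example. Section 5 states the results, Section 6 evaluates the rates, and Section 7 concludes. Proofs are in Appendix A, and multiple equilibria are treated in Appendix B.

**Notation.** Norms are Euclidean or spectral. We write $\Pi$ for the projection onto $Y$, $d=\operatorname{diam}Y\in(0,\infty]$, and $s_+=\max\{s,0\}$. The Jacobian of $f$ in $y$ is $\nabla_yf$, and $\mathbb D$ is the open unit disc in $\mathbb C$.

## 2 Background

### 2.1 Forecasts

Under strong monotonicity the lower-level VI has a unique solution $y^*(x)$. Put $l^*(x)=l(x,y^*(x))$ and let $x^*$ minimize $l^*$.

A *forecast* is a map $H:X\times Y\to Y$ with $H(x,y^*(x))=y^*(x)$. We write $l_H(x,y)=l(x,H(x,y))$. Li et al. use the *projection forecast* $h^{(T)}$, the $T$-fold iterate in $y$ of
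$$
h(x,y)=\Pi\big(y-rf(x,y)\big),\qquad 0<r<2\gamma/L^2 .
$$
The map $h(x,\cdot)$ is a contraction with factor $\eta^{1/2}$.

### 2.2 The Two Models

**Cournot game.** A *solution* is a pair $(\bar x,\bar y)$ such that $\bar y$ solves the VI at $\bar x$ and $\bar x$ minimizes $l_H(\cdot,\bar y)$. First-order methods aim at a weaker condition. For $\tau\ge0$, we call $(\bar x,\bar y)$ a *$\tau$-stationary equilibrium* if $\bar y$ solves the VI at $\bar x$ and
$$
\liminf_{s\downarrow0}\frac{l_H(\bar x+s(x-\bar x),\bar y)-l_H(\bar x,\bar y)}{s}\ge-\tau\|x-\bar x\|\qquad\forall x\in X. \tag{2.1}
$$
When $\tau=0$ we say *stationary equilibrium*. Every solution is one. The *Cournot gap* is $\bar\delta=l(\bar x,\bar y)-l^*(x^*)$, which is nonnegative because $(\bar x,\bar y)$ is feasible for (1.1).

**Monopoly model.** The leader minimizes $l_H$ over $X\times Y$. The *monopoly gap* is $\hat\delta=l^*(x^*)-\inf l_H$, which is nonnegative because the leader may choose $(x^*,y^*(x^*))$.

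## 3 Challenges

### 3.1 Differentiating the Dynamics

The proof of (1.2) compares the derivative of $h^{(T)}$ with that of $y^*$. Such comparisons are well developed for smooth contractions (Grazzi et al., 2020; Bolte et al., 2023), and Zhou et al. (2026) refine the analysis of warm-started single-loop methods. In the smooth case, these gradient estimates and strong convexity already give the order $\eta^T$, although not the sharp constant.

For nonsmooth maps, Bolte et al. (2022) and Grazzi et al. (2024) obtain rates under piecewise smoothness, which a general convex $Y$ does not provide. Liu et al. (2021) optimize the starting point of the dynamics, as the monopoly model does, and prove asymptotic consistency when the lower level is an optimization problem.

### 3.2 Accelerating the Dynamics

***Linear systems.*** At the best step size, $\eta^{1/2}=\sin\beta$, which is Elman's factor for GMRES. Beckermann, Goreinov and Tyrtyshnikov (2006) improved it to the number $\rho<\sin\beta$ in (1.3), and Beckermann (2005) obtained small constants using Faber polynomials. Both the number $\rho$ and the positivity property behind Lemma A.4 come from that work.

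***Games.*** Azizian et al. (2020) relate acceleration in games to the shape of the spectrum. Shugart and Altschuler (2025) use conformal maps to prove a lower bound with exponent $4/(3\sqrt3\kappa)$ for unconstrained affine VIs. Our lower bound adapts this kind of argument to bilevel gaps.

***Constraints.*** Extragradient steps converge linearly under constraints (Tseng, 1995). They would give a horizon of order $\kappa$, but their known rate is slower than $\rho$. For minimization problems, Upadhyaya et al. (2026) give an optimal composite method.

**Our approach.** We compare function values along a segment, so the projection is never differentiated. To accelerate, we feed the projection residuals back into a Faber recurrence so that they can only dissipate energy. This is a passivity argument, in the spirit of the control-theoretic analysis of Lessard et al. (2016).

## 4 Motivation

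### 4.1 The Duopoly Revisited

Li et al. illustrate their models on a duopoly in which the leader earns $x(1-x-y)$ and the follower earns $y(1-x-y)$. With their step size $0.4$ and $x,y\in[0,1]$,
$$
h^{(T)}(x,y)=\theta y+(1-\theta)\frac{1-x}2,\qquad \theta=0.2^T .
$$
The Cournot leader chooses $\bar x=1/(2+\theta)$, and the monopolist chooses $(1/2,0)$. Measured from the Stackelberg profit $1/8$, the gaps are
$$
\bar\delta=\frac{\theta^2}{8(2+\theta)^2},\qquad \hat\delta=\frac\theta8 .
$$
The Cournot forecast is exact at $\bar x$ and errs only in its slope, and a slope error has a quadratic cost. The monopolist can start the followers far from equilibrium and collect the forecast error in full.

### 4.2 A Penalized Monopoly

This suggests charging the monopolist for a distant start. We use the regularized gap function of Fukushima (1992),
$$
g(x,y)=\max_{y'\in Y}\Big\{\langle f(x,y),y-y'\rangle-\frac\gamma2\|y-y'\|^2\Big\}.
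$$
It costs one projection and is continuously differentiable whenever $f$ is. The VI, and the choice $y'=y^*(x)$, give
$$
g(x,y^*(x))=0,\qquad g(x,y)\ge\frac\gamma2\|y-y^*(x)\|^2. \tag{4.1}
$$
For $w>0$, the *penalized monopoly* minimizes $l_H+wg$ over $X\times Y$. Its gap
$$
\hat\delta_w=l^*(x^*)-\inf_{X\times Y}(l_H+wg)
$$
is nonnegative by (4.1). Without a forecast, this is a classical inexact penalty method (cf. Marcotte and Zhu, 1996), which needs $w\to\infty$. Here $w$ stays fixed while $T$ grows.

## 5 Main Results

**Assumption 5.1.** The set $X\subseteq\mathbb R^m$ is closed and convex. The function $l$ is continuous and $G$-Lipschitz in $y$, and $l^*$ attains its minimum.

**Assumption 5.2.** The set $Y\subseteq\mathbb R^n$ is closed and convex. The map $f$ is $L_x$-Lipschitz in $x$, and is $\gamma$-strongly monotone and $L$-Lipschitz in $y$, where $L>\gamma>0$.

### 5.1 Optimality Gaps

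Put $C_T=\min\{\kappa,\ 1+8/(r^2L^2T)\}$ if $T\ge4\log\kappa/(r^2L^2)$, and $C_T=\kappa$ otherwise.

**Theorem 5.3.** *Let Assumptions 5.1 and 5.2 hold, and let $H=h^{(T)}$.*

*(a) If $l^*$ is $\mu$-strongly convex, every stationary equilibrium satisfies*
$$
\bar\delta\ \le\ C_T^2\,\frac{G^2L_x^2}{2\mu L^2}\,\eta^T\ \le\ \frac{G^2L_x^2}{2\mu\gamma^2}\,\eta^T .
$$

*(b) Without any convexity of $l^*$,*
$$
\hat\delta\le Gd\,\eta^{T/2},\qquad \hat\delta_w\le\frac{G^2}{2w\gamma}\,\eta^T,
$$
*and every solution of the Cournot game has $\bar\delta\le Gd\,\eta^{T/2}$.*

*(c) For every $T$ and all values of the constants involved, there is an instance with a Cournot solution of gap $G^2L_x^2\eta^T/(2\mu L^2)$. There is also an instance with $\hat\delta=Gd\,\eta^{T/2}/2$. Both have compact $X$ and $Y$, affine $f$ and $h$, quadratic $l$, and $\mu$-strongly convex $l^*$.*

*Proof.* See Appendix A.2. ∎

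Thus, as $T\to\infty$, the worst-case Cournot gap equals
$$
\big(1+O(1/T)\big)\,\frac{G^2L_x^2}{2\mu L^2}\,\eta^T,
$$
both under our assumptions and under the stronger ones of Li et al. The denominator contains $L^2$, whereas the contraction estimate alone gives $\gamma^2$.

### 5.2 An Optimal Forecast

Assume now that $\nabla_yf$ exists and is continuous on $X\times Y$. We may replace $\mathbb R^n$ by the affine hull of $Y$, and $f$ by its component parallel to that hull. So we may assume that $Y$ has interior points. Then every $A=\nabla_yf(x,y)$ satisfies
$$
\|A\|\le L,\qquad \langle Av,v\rangle\ge\gamma\|v\|^2\quad\forall v\in\mathbb R^n. \tag{5.1}
$$
Its numerical range $\{\xi^*A\xi:\xi\in\mathbb C^n,\|\xi\|=1\}$ therefore lies in
$$
S=\{\lambda\in\mathbb C:\ |\lambda|\le L,\ \operatorname{Re}\lambda\ge\gamma\}.
$$

Put $p=2-\beta/\pi$ and $\phi=\pi-\pi/p$. For $u\in\mathbb D$ define
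$$
\vartheta(u)=\sum_{k\ge1}\frac{\sin k\phi}{k}u^k,\qquad \psi(u)=\gamma-L\sin\beta\,\cot\big(p\vartheta(u)\big).
$$
Lemma A.3 shows that $\psi$ maps $\mathbb D$ conformally onto the exterior of $S$. Define real coefficients, depending only on $\gamma$ and $L$, by
$$
a(u)=-u\psi(u)=\sum_{j\ge0}a_ju^j,\qquad b(u)=a(u)-ua'(u)=\sum_{j\ge0}b_ju^j,\qquad W(u)=\frac{b(u)}{a(u)}=\sum_{t\ge0}W_tu^t .
$$
The same lemma shows that $a_0>0$ and that every $W_t$ is positive.

> **Algorithm 1 (Faber forecast).** Input: $(x,y)$ and $T$. Output: $H_T(x,y)$.
>
> 1. If $3\rho^T\ge1$, return $y$.
> 2. Set $\tilde f(\cdot)=f(x,y)+\nabla_yf(x,y)(\cdot-y)$, $\ y^0=y$, and $\nu^0=-y$.
> 3. For $t=1,\dots,T$, set
> $$z^t=-\frac{1}{a_0W_t}\Big[W_{t-1}\tilde f(y^{t-1})+\sum_{j=1}^t\big(a_jW_{t-j}\,y^{t-j}+b_j\,\nu^{t-j}\big)\Big],$$
> $$y^t=\Pi(z^t),\qquad \nu^t=W_t(z^t-y^t).$$
> 4. Return $y^T$.

The algorithm uses one value of $f$, $T-1$ Jacobian–vector products, $T$ projections, and $O(T^2n)$ further arithmetic. It neither forms nor inverts a matrix.

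**Theorem 5.4.** *Let Assumptions 5.1 and 5.2 hold, let $\nabla_yf$ be continuous, and let $H=H_T$ with $T\ge1$.*

*(a) If $l^*$ is $\mu$-strongly convex, every stationary equilibrium satisfies*
$$
\bar\delta\le9\cdot\frac{G^2L_x^2}{2\mu\gamma^2}\,\rho^{2T}.
$$

*(b) If $\nabla_yf$ is $M$-Lipschitz in $y$, then every $w>0$ with $w\ge4GM/\gamma^2$ gives*
$$
\hat\delta_w\le9\cdot\frac{G^2}{w\gamma}\,\rho^{2T}.
$$

*(c) If $f$ is affine in $y$, then $\hat\delta\le3Gd\,\rho^T$.*

*Proof.* See Appendix A.3. ∎

To state the converse, call a forecast *first-order with horizon $T$* if it is computed in the following way. A list of vectors initially contains $y$. One may append linear combinations of listed vectors, and projections of listed vectors onto $Y$, without limit. At most $T$ times, one may append $f(x,y')$ or $\nabla_yf(x,y')v$ for listed $y'\in Y$ and $v$. The output is a listed point of $Y$.

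The coefficients may be chosen in any manner, including adaptively. The class contains $h^{(T)}$ and $H_T$, as well as extragradient, momentum and Anderson-type schemes.

**Theorem 5.5.** *Fix $T\ge1$ and positive $G,L_x,\mu,\gamma,L$ with $L>\gamma$. For each statement below there is an instance, with affine $f$, quadratic $l$ and $\mu$-strongly convex $l^*$, on which it holds for every first-order forecast with horizon $T$.*

*(a) The Cournot game has a solution with*
$$
\bar\delta\ge\frac1{16}\cdot\frac{G^2L_x^2}{2\mu\gamma^2}\,\rho^{2T}.
$$

*(b) For a prescribed $w>0$,*
$$
\hat\delta_w\ge\frac1{32}\cdot\frac{G^2}{w\gamma}\,\rho^{2T}.
$$

*(c) For a prescribed $d<\infty$, $\ \hat\delta\ge Gd\,\rho^T/8$.*

*Proof.* See Appendix A.4. ∎

**Remark 5.6 (Existence).** Like (1.2), the Cournot bounds apply to whichever equilibria exist. If $X$ is compact and $l_H$ is continuously differentiable, Brouwer's theorem applied to $x\mapsto\Pi_X(x-\nabla_xl_H(x,y^*(x)))$ gives a stationary equilibrium. In general, let $B$ be the bound in Theorem 5.3(a) or 5.4(a), and put $\tau=\sqrt{2\mu B}$. By Lemma A.1, $\tau$-stationary equilibria always exist, and each has gap at most $4B$.

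**Comparison.** Assumptions 5.1 and 5.2 drop all the differentiability conditions of Li et al. In their normalization $\mu=\gamma=1$, their Cournot bound is at least $G^2L_x^2\eta^{T/2}$ and their monopoly bound is at least $Gd(T+1)\eta^{T/2}$. Theorem 5.3 therefore implies their theorem, with the case $L=\gamma$ obtained by letting $L\downarrow\gamma$.

**Extensions.** Appendix B proves bounds of the same form as Theorem 5.3 when the followers have many equilibria, as in route choice.

## 6 Numerical Examples

The table lists the number of additional steps that reduce each bound tenfold. The entries are computed from the formulas, with the best step size $r=\gamma/L^2$ and ignoring the factor $T+1$ in (1.2).

| Bound | Rate | $\kappa=2$ | $\kappa=10$ | $\kappa=100$ |
|---|---|---|---|---|
| Li et al. | $\eta^{T/2}$ | 16.0 | 458 | 46,049 |
| Theorem 5.3, $\bar\delta$ and $\hat\delta_w$ | $\eta^{T}$ | 8.0 | 229 | 23,025 |
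| Theorem 5.4, $\bar\delta$ and $\hat\delta_w$ | $\rho^{2T}$ | 2.4 | 14.5 | 149 |

By Theorem 5.5, no first-order forecast improves the last row in the worst case.

## 7 Conclusion

The hierarchy-free bounds do not depend on a differentiable projection. The original models have worst-case gaps of order $\eta^T$ and $\eta^{T/2}$. With the best first-order forecast, the Cournot game and the penalized monopoly both have gap of order $\rho^{2T}$.

These results concern the quality of the models and do not bound the cost of solving them. The lower bounds use a dimension that grows with $T$, and they do not cover forecasts that use transposed Jacobians or non-Euclidean steps. For the unpenalized monopoly, we match the lower bound of Theorem 5.5(c) only when $f$ is affine in $y$.

## Appendix A. Proofs in Section 5

### A.1 From Forecast Errors to Gaps

Suppose that $y_1$ and $y_2$ solve VIs on $Y$ with operators $f_1$ and $f_2$, and that $f_1$ is $\gamma$-strongly monotone. Then
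$$
\gamma\|y_1-y_2\|^2\le\langle f_1(y_1)-f_1(y_2),y_1-y_2\rangle\le\langle f_2(y_2)-f_1(y_2),y_1-y_2\rangle,
$$
and so
$$
\|y_1-y_2\|\le\|f_1(y_2)-f_2(y_2)\|/\gamma. \tag{A.1}
$$
In particular, $y^*$ is $(L_x/\gamma)$-Lipschitz.

**Lemma A.1.** *Let $l^*$ be $\mu$-strongly convex and $\bar y=y^*(\bar x)$. Suppose that*
$$
\|H(x,\bar y)-y^*(x)\|\le(\sigma+o(1))\|x-\bar x\|\qquad\text{as }x\to\bar x .
$$
*If $(\bar x,\bar y)$ is $\tau$-stationary, then $\bar\delta\le(\tau+G\sigma)^2/(2\mu)$. If $\bar x=x^*$, then $(\bar x,\bar y)$ is $G\sigma$-stationary.*

*Proof.* We have $l_H(\bar x,\bar y)=l^*(\bar x)$ and
$$
|l_H(x,\bar y)-l^*(x)|\le(G\sigma+o(1))\|x-\bar x\|. \tag{A.2}
$$
The second claim follows at once. For the first, put $D=\|x^*-\bar x\|$ and $x_s=\bar x+s(x^*-\bar x)$. Strong convexity gives
$$
l^*(x_s)-l^*(\bar x)\le-s\bar\delta-\frac\mu2s(1-s)D^2 .
$$
Combining this with (A.2) and (2.1) yields $-\tau D\le-\bar\delta-\mu D^2/2+G\sigma D$. Hence
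$$
\bar\delta\le(\tau+G\sigma)D-\frac\mu2D^2\le\frac{(\tau+G\sigma)^2}{2\mu}.\qquad∎
$$

### A.2 Proof of Theorem 5.3

**Lemma A.2.** *If $\bar y=y^*(\bar x)$, then for every $x\in X$,*
$$
\|h^{(T)}(x,\bar y)-y^*(x)\|\le C_T\,\frac{L_x}{L}\,\eta^{T/2}\|x-\bar x\| .
$$

*Proof.* Put $s=L_x\|x-\bar x\|$, which we may assume is positive. Write
$$
y^t=h^{(t)}(x,\bar y),\qquad e^t=y^t-y^*(x),\qquad \Delta^t=f(x,y^t)-f(x,y^*(x)).
$$
Since $\bar y=h(\bar x,\bar y)$, we have $\|y^1-y^0\|\le rs$. By contraction, $\|y^{t+1}-y^t\|\le rs\eta^{t/2}$. Firm nonexpansiveness of $\Pi$ gives
$$
\begin{aligned}
\|e^{t+1}\|^2&\le\|e^t-r\Delta^t\|^2-\|y^t-y^{t+1}-r\Delta^t\|^2\\
&\le(1-2r\gamma)\|e^t\|^2+r^2\Big[\|\Delta^t\|^2-\big(\|\Delta^t\|-s\eta^{t/2}\big)_+^2\Big].
\end{aligned}
$$
The bracket is nondecreasing in $\|\Delta^t\|$, and $\|\Delta^t\|\le L\|e^t\|$. Therefore
$$
\|e^{t+1}\|^2\le\eta\|e^t\|^2-r^2\big(L\|e^t\|-s\eta^{t/2}\big)_+^2 .
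$$
Put $\alpha_t=L\|e^t\|/(s\eta^{t/2})$ and $k=r^2L^2$. Using $0<\eta<1$ and (A.1), we obtain
$$
\alpha_{t+1}^2\le\alpha_t^2-k(\alpha_t-1)_+^2,\qquad\alpha_0\le\kappa .
$$
So $\alpha_t$ is nonincreasing and $\alpha_T\le\kappa$.

Now suppose that $kT\ge4\log\kappa$ and $\alpha_T>1$. For $t<T$, concavity of the square root gives
$$
\alpha_{t+1}\le\alpha_t-\frac{k(\alpha_t-1)^2}{2\alpha_t}.
$$
The function $\varphi(\alpha)=(\alpha-1)^{-1}-\log(\alpha-1)$ is convex on $(1,\infty)$, with derivative $-\alpha/(\alpha-1)^2$. Hence $\varphi(\alpha_{t+1})\ge\varphi(\alpha_t)+k/2$. Since $\varphi(\alpha_0)\ge-\log\kappa$,
$$
\frac2{\alpha_T-1}\ge\varphi(\alpha_T)\ge\frac{kT}2-\log\kappa\ge\frac{kT}4 .
$$
Thus $\alpha_T\le C_T$ in all cases. ∎

*Part (a).* Combine Lemmas A.1 and A.2.

*Part (b).* With $e=\|y-y^*(x)\|\le d$, contraction gives
$$
|l_H(x,y)-l^*(x)|\le G\eta^{T/2}e .
$$
This bounds $\hat\delta$. With (4.1), it also gives
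$$
l_H(x,y)+wg(x,y)\ge l^*(x^*)-G\eta^{T/2}e+\frac{w\gamma}2e^2\ge l^*(x^*)-\frac{G^2\eta^T}{2w\gamma}.
$$
For a Cournot solution, $l(\bar x,\bar y)\le l_H(x^*,\bar y)\le l^*(x^*)+Gd\,\eta^{T/2}$.

*Part (c).* Identify $\mathbb R^2$ with $\mathbb C$ and put $\zeta=1-rLe^{i\beta}$, so that $|\zeta|^2=\eta$. Take
$$
X=\Big[0,\frac{GL_x}{\mu L}\Big],\qquad f(x,y)=e^{i\beta}(Ly-L_xx).
$$
Let $Y$ be a disc centered at $0$, large enough that $y\mapsto y-rf(x,y)$ maps $Y$ into its interior for all $x\in X$. This is possible because $|\zeta|<1$. Then $h$ is affine, $y^*(x)=L_xx/L$, and $h^{(T)}(x,0)=(1-\zeta^T)y^*(x)$. Define
$$
l(x,y)=\frac\mu2x^2-G\Big\langle\frac{\zeta^T}{|\zeta|^T},\ y-(1-\zeta^T)y^*(x)\Big\rangle .
$$
Then $l_H(x,0)=\mu x^2/2$, so $(0,0)$ solves the Cournot game and has value $0$. On the other hand,
$$
l^*(x)=\frac\mu2x^2-\frac{GL_x\eta^{T/2}}{L}\,x
$$
has minimum $-G^2L_x^2\eta^T/(2\mu L^2)$ on $X$.

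For the monopoly, keep $X$ and let $Y$ be the disc of diameter $d$ centered at $0$. Take $f=Le^{i\beta}y$ and $l=\mu x^2/2+G\operatorname{Re}y$. Then $h^{(T)}=\zeta^Ty$ and $\hat\delta=Gd\,\eta^{T/2}/2$. ∎

### A.3 Proof of Theorem 5.4

We use one result on Faber polynomials. Let $E\subset\mathbb C$ be a convex body. Let $\Psi$ map $\{|z|>1\}$ conformally onto the exterior of $E$, with $\Psi(\infty)=\infty$ and $\Psi'(\infty)>0$. The Faber polynomials $P_t$ are defined by
$$
\frac{z\Psi'(z)}{\Psi(z)-\lambda}=\sum_{t\ge0}P_t(\lambda)z^{-t}.
$$
They satisfy
$$
|P_t(\Psi(z))-z^t|\le1\qquad(|z|>1,\ t\ge1). \tag{A.3}
$$
This is due to Kövari and Pommerenke (1967); see also the proof of Lemma 1 in Beckermann and Crouzeix (2013).

**Lemma A.3.** *The function $\psi$ maps $\mathbb D$ conformally onto $(\mathbb C\cup\{\infty\})\setminus S$, with $\psi(0)=\infty$ and $\psi(\rho)=0$. Moreover $a_0>0$, $W_0=1$, and $W_t\ge\rho^{-t}-1>0$ for $t\ge1$. The series $c(u)=u/a(u)=\sum_{t\ge1}c_tu^t$ has positive coefficients.*

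*Proof.* We have
$$
\vartheta(u)=\frac1{2i}\log\frac{1-ue^{-i\phi}}{1-ue^{i\phi}} .
$$
The fraction maps $\mathbb D$ onto a half-plane whose boundary passes through $0$. Also $\vartheta(-1)=-\phi/2$ and $\vartheta(1)=(\pi-\phi)/2$. So $p\vartheta$ maps $\mathbb D$ conformally onto the strip
$$
-(\pi-\beta)/2<\operatorname{Re}z<\pi/2 .
$$
The strip has width less than $\pi$, and $\cot z$ is a Möbius function of $e^{2iz}$. Hence $\gamma-L\sin\beta\cot z$ is injective on it. The two edges go to the circular or straight arcs that join $Le^{\pm i\beta}$ through $L$ and through $\gamma$. These arcs form $\partial S$, and the image contains $\psi(0)=\infty$. This proves the mapping claim.

The zero of $\psi$ occurs where $\vartheta=\beta/p$. For real $u$ we have $\tan\vartheta=u\sin\phi/(1-u\cos\phi)$, so the zero is
$$
u=\frac{\sin(\beta/p)}{\sin(\phi+\beta/p)}=\frac{\sin(\beta/p)}{\cos(\beta/(2p))}=\rho .
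$$

Next, $a_0=L\sin\beta/(p\sin\phi)>0$, and $b=u^2\psi'$ gives $W=-u\psi'/\psi$. Taking $E=S$ and $\Psi(z)=\psi(-1/z)$, we get $W_t=(-1)^tP_t(0)$. Then (A.3) at $z=-1/\rho$ gives $|W_t-\rho^{-t}|\le1$.

Finally, $uc'=Wc$, so $(t-1)c_t=\sum_{j=1}^{t-1}W_jc_{t-j}$. Since $c_1=1/a_0>0$, all $c_t$ are positive by induction. ∎

For $\lambda\in S$, the function $k(u)=1/(\lambda-\psi(u))$ is univalent on $\mathbb D$ and vanishes at $0$. Its image is starlike about $0$ because $S$ is convex. The classical criterion for starlike functions, $\operatorname{Re}(uk'/k)>0$, then reads
$$
\operatorname{Re}F(u,\lambda)>0,\qquad\text{where}\quad F(u,\lambda)=\frac{u\psi'(u)}{\lambda-\psi(u)}=\frac{b(u)}{a(u)+u\lambda},\quad F(0,\lambda)=1. \tag{A.4}
$$

**Lemma A.4.** *Let the real matrix $A$ satisfy (5.1), and write*
$$
F(u,A)=b(u)\big(a(u)I+uA\big)^{-1}=\sum_{t\ge0}F_tu^t,\qquad F_0=I.
$$
*Then for all real vectors $v^0,\dots,v^T$,*
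$$
Q(v^0,\dots,v^T):=\sum_{0\le s\le t\le T}\langle v^t,F_{t-s}v^s\rangle\ge0 .
$$

*Proof.* The spectrum of $A$ lies in $S$, so $F(\cdot,A)$ is holomorphic on $\mathbb D$. For $u\ne0$ and a complex vector $v\ne0$, put $\xi=(A-\psi(u)I)^{-1}v$ and $\lambda=\xi^*A\xi/\|\xi\|^2\in S$. Then
$$
v^*F(u,A)v=u\psi'(u)\,\overline{(\lambda-\psi(u))}\,\|\xi\|^2=F(u,\lambda)\,|\lambda-\psi(u)|^2\|\xi\|^2,
$$
which has positive real part by (A.4). Take $v=\sum_tv^tu^t$ and average over the circle $|u|=\varrho<1$. This gives
$$
\sum_{s\le t}\varrho^{2t}\langle v^t,F_{t-s}v^s\rangle\ge0 .
$$
Let $\varrho\uparrow1$. ∎

The next proposition carries Beckermann's bound for linear systems over to the constrained recurrence.

**Proposition A.5.** *Let $\tilde f$ be affine with linear part $A$ satisfying (5.1), and let $\tilde y$ solve its VI on $Y$. For $T\ge1$, the recurrence in Algorithm 1 satisfies*
$$
\|y^T-\tilde y\|\le\frac2{W_T}\|y^0-\tilde y\| .
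$$

*Proof.* Continue the recurrence indefinitely, and form the formal power series
$$
\mathbf y=\sum_{t\ge0}W_ty^tu^t,\qquad\mathbf f=\sum_{t\ge0}W_t\tilde f(y^t)u^t,\qquad\boldsymbol\nu=\sum_{t\ge0}\nu^tu^t .
$$
We have $b_0=a_0$, $\nu^0=-y^0$, and $W_tz^t=W_ty^t+\nu^t$ for $t\ge1$. So the recurrence says, coefficient by coefficient, that
$$
a\,\mathbf y+u\,\mathbf f+b\,\boldsymbol\nu=0 .
$$
Put $e^t=y^t-\tilde y$, $\mathbf e=\sum_tW_te^tu^t$ and $\tilde n=-\tilde f(\tilde y)$. Then $\mathbf y=W\tilde y+\mathbf e$ and $\mathbf f=-W\tilde n+A\mathbf e$. Using $aW=b$ and $uW=bc$, we get
$$
(aI+uA)\,\mathbf e=b\,(c\,\tilde n-\boldsymbol\nu-\tilde y).
$$
Equivalently,
$$
W_te^t=\sum_{s=0}^tF_{t-s}v^s,\qquad\text{where } v^0=e^0\ \text{ and }\ v^t=c_t\tilde n-\nu^t\ \ (t\ge1). \tag{A.5}
$$
The vector $\tilde n$ is an outward normal of $Y$ at $\tilde y$. For $t\ge1$, $\nu^t$ is an outward normal at $y^t$, because $W_t>0$. Since $c_t>0$,
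$$
\langle v^t,e^t\rangle=c_t\langle\tilde n,y^t-\tilde y\rangle+\langle\nu^t,\tilde y-y^t\rangle\le0\qquad(t\ge1). \tag{A.6}
$$
By (A.5) and (A.6),
$$
Q(v^0,\dots,v^{T-1})=\sum_{t<T}W_t\langle v^t,e^t\rangle\le\|e^0\|^2 .
$$
Put $z=\sum_{s<T}F_{T-s}v^s$, and apply Lemma A.4 with $-z/2$ as the last vector:
$$
0\le Q(v^0,\dots,v^{T-1},-z/2)=Q(v^0,\dots,v^{T-1})-\|z\|^2/4 .
$$
Hence $\|z\|\le2\|e^0\|$. Finally $W_Te^T=z+v^T$, so (A.6) gives
$$
W_T\|e^T\|^2\le\langle z,e^T\rangle\le2\|e^0\|\,\|e^T\|.\qquad∎
$$

We now prove the theorem. Put $\theta=\min\{1,3\rho^T\}$. Fix $(x,y)$, and let $\tilde y$ solve the VI of the linearization $\tilde f$. If $3\rho^T<1$, then $2/W_T\le2\rho^T/(1-\rho^T)\le3\rho^T$. So in both branches of Algorithm 1,
$$
\|H_T(x,y)-\tilde y\|\le\theta\|y-\tilde y\| .
$$
The point $\tilde y$ is the Newton step of Josephy (1979). By (A.1), $\|\tilde y-y^*(x)\|\le R(x,y)/\gamma$, where
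$$
R(x,y)=\big\|f(x,y^*(x))-f(x,y)-\nabla_yf(x,y)\big(y^*(x)-y\big)\big\| .
$$
The triangle inequality gives
$$
\|H_T(x,y)-y^*(x)\|\le\theta\|y-y^*(x)\|+2R(x,y)/\gamma. \tag{A.7}
$$
In particular, $H_T$ is a forecast.

*Part (a).* We have $\|\bar y-y^*(x)\|\le L_x\|x-\bar x\|/\gamma$. Continuity of $\nabla_yf$ at $(\bar x,\bar y)$ then gives $R(x,\bar y)=o(\|x-\bar x\|)$. Apply Lemma A.1 with $\sigma=3\rho^TL_x/\gamma$.

*Part (b).* With $e=\|y-y^*(x)\|$, we have $R\le Me^2/2$. By (A.7), (4.1) and the condition on $w$,
$$
l_H(x,y)+wg(x,y)-l^*(x)\ge-G\theta e-\frac{GM}\gamma e^2+\frac{w\gamma}2e^2\ge-G\theta e+\frac{w\gamma}4e^2\ge-\frac{G^2\theta^2}{w\gamma}.
$$

*Part (c).* Here $R=0$, so (A.7) gives $l_H(x,y)\ge l^*(x)-G\theta d$. ∎

### A.4 Proof of Theorem 5.5

**Lemma A.6.** *For each $T\ge1$ there are a real matrix $A$ satisfying (5.1) and a unit vector $\omega$ such that*
$$
\operatorname{dist}(A^{-1}\omega,\mathcal K_T)\ge\frac{\rho^T}{4\gamma},\qquad\text{where }\ \mathcal K_t=\operatorname{span}\{\omega,A\omega,\dots,A^{t-1}\omega\}.
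$$

*Proof.* Since $\partial S$ is a Jordan curve, $\psi$ extends continuously to the unit circle. For a real polynomial $q$ of degree less than $T$, put
$$
\chi(u)=u^{T-1}\,\frac{u-\rho}{1-\rho u}\Big(\frac1{\psi(u)}-q(\psi(u))\Big).
$$
The singularities at $0$ and $\rho$ are removable, and
$$
\chi(\rho)=\frac{\rho^{T-1}}{(1-\rho^2)\psi'(\rho)} .
$$
By (A.4) and Harnack's inequality,
$$
0<\frac{\rho\psi'(\rho)}\gamma=F(\rho,\gamma)\le\frac{1+\rho}{1-\rho}.
$$
Hence $\chi(\rho)\ge\rho^T/(\gamma(1+\rho)^2)\ge\rho^T/(4\gamma)$.

Let $\mathsf m$ be the image under $\psi$ of the Poisson measure of the point $\rho$ on the unit circle. It is a probability measure on $S$ that does not depend on $q$. The first two factors of $\chi$ have modulus one on the circle, and $|\chi|^2$ is subharmonic. Therefore
$$
\int\big|\lambda^{-1}-q(\lambda)\big|^2\,d\mathsf m(\lambda)\ge|\chi(\rho)|^2\ge\Big(\frac{\rho^T}{4\gamma}\Big)^2 .
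$$
As $q$ varies, the integrands lie in a finite-dimensional space of continuous functions on $S$. By Carathéodory's theorem, some probability measure with finitely many atoms $\lambda_1,\dots,\lambda_N\in S$ and weights $m_j$ has the same integrals.

On $\mathbb C^N=\mathbb R^{2N}$, take $A=\operatorname{diag}(\lambda_j)$ and $\omega=(\sqrt{m_j})_j$. Then (5.1) holds, and the integral above equals $\|A^{-1}\omega-q(A)\omega\|^2$. ∎

Let $\sigma$ be the distance in Lemma A.6. Choose a unit vector $v\perp\mathcal K_T$ with $\langle v,A^{-1}\omega\rangle=\sigma$. For a number $x_0>0$ specified below, take
$$
X=[0,x_0],\qquad Y=\{y:\|y\|\le L_xx_0/\gamma\},\qquad f(x,y)=Ay-L_xx\,\omega .
$$
Since $\|A^{-1}\|\le1/\gamma$, we have $y^*(x)=L_xxA^{-1}\omega\in Y$.

Start any first-order forecast at $y=0$. Projection onto $Y$ only rescales a vector. By induction, all listed vectors lie in $\mathcal K_t$ after $t$ calls to $f$ or its Jacobian. Hence
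$$
\langle v,H(x,0)\rangle=0\qquad\forall x\in X .
$$

*Part (a).* Take $l=\mu x^2/2-G\langle v,y\rangle$ and $x_0=GL_x\sigma/\mu$. Then $l_H(x,0)=\mu x^2/2$, so $(0,0)$ solves the Cournot game. Since $l^*(x)=\mu x^2/2-GL_x\sigma x$, its gap is $G^2L_x^2\sigma^2/(2\mu)$.

*Parts (b) and (c).* Take $l=\mu(x-x_0)^2/2+G\langle v,y-y^*(x)\rangle$. Then
$$
\min l^*=0,\qquad l_H(x_0,0)=-GL_x\sigma x_0,\qquad g(x_0,0)\le\frac{L_x^2x_0^2}{2\gamma}.
$$
The choice $x_0=G\gamma\sigma/(wL_x)$ gives $\hat\delta_w\ge G^2\gamma\sigma^2/(2w)$. The choice $x_0=\gamma d/(2L_x)$ gives $\operatorname{diam}Y=d$ and $\hat\delta\ge Gd\gamma\sigma/2$.

Substituting $\sigma\ge\rho^T/(4\gamma)$ proves all three claims. ∎

## Appendix B. Extension to Multiple Lower-Level Equilibria

Let $Y^*(x)$ be the solution set of the VI. The reduced objective of (1.1) is now $l^*(x)=\min_{y\in Y^*(x)}l(x,y)$. Li et al. (2023, Appendix B.4) ask whether their bounds remain arbitrarily tight in this setting, and they show that some Cournot solutions can stay suboptimal. We replace Assumption 5.2 by the following error bound.

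**Assumption B.1.** The set $Y$ is compact and convex, and $f$ is continuous and monotone in $y$. There are $K\ge0$ and $\eta\in(0,1)$ such that, for all $x,x'\in X$, $y\in Y$ and $y'\in Y^*(x')$,
$$
\operatorname{dist}(h(x,y),Y^*(x))\le\eta^{1/2}\operatorname{dist}(y,Y^*(x)),\qquad\operatorname{dist}(y',Y^*(x))\le K\|x-x'\| .
$$

Route choice with strongly monotone link costs satisfies this assumption; the linear convergence goes back to Bertsekas and Gafni (1982). Indeed, let $Y$ be a polytope and $f(x,y)=\Lambda^{\mathsf T}C(x,\Lambda y)$, where $C$ satisfies Assumption 5.2 on $\Lambda Y$. Then $Y^*(x)=\{y\in Y:\Lambda y=v^*(x)\}$, where $v^*(x)$ is the unique equilibrium link flow. The bound of Hoffman (1952) gives a constant $\varkappa$, independent of $x$, with
$$
\operatorname{dist}(y,Y^*(x))\le\varkappa\|\Lambda y-v^*(x)\|\qquad\forall y\in Y.
$$
So $K=\varkappa L_x/\gamma$ works. For the point $y^*\in Y^*(x)$ nearest to $y$,
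$$
\|h(x,y)-y^*\|^2\le\|y-y^*\|^2-\big(2r\gamma-r^2L^2\|\Lambda\|^2\big)\|\Lambda(y-y^*)\|^2 .
$$
This gives the first inequality of the assumption whenever $0<r<2\gamma/(L^2\|\Lambda\|^2)$.

**Theorem B.2.** *Let Assumptions 5.1 and B.1 hold, and let $H=h^{(T)}$.*

*(a) The monopoly gap satisfies $0\le\hat\delta\le Gd\,\eta^{T/2}$.*

*(b) Suppose that $l^*$ is $\mu$-strongly convex and that $l(x,\cdot)$ is constant on each $Y^*(x)$. Then every stationary equilibrium has $\bar\delta\le G^2K^2\eta^T/(2\mu)$.*

*(c) Suppose instead that $X$ is compact and $l$ is convex in $y$. Suppose also that, for $x$ in an open convex neighborhood of $X$, the Lipschitz bound on $l$ and Assumption B.1 hold, $l$ and $h$ are continuously differentiable, and $l^*$ is $\mu$-strongly convex. Then for every $T$ there exists a stationary equilibrium with $\bar\delta\le G^2K^2\eta^T/(2\mu)$.*

*Proof.* The map $h(x,\cdot)$ fixes $Y^*(x)$, so $\hat\delta\ge0$. Comparing $h^{(T)}(x,y)$ with its nearest point in $Y^*(x)$ gives
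$$
l^*(x)\le l_H(x,y)+G\eta^{T/2}\operatorname{dist}(y,Y^*(x)). \tag{B.1}
$$
This proves (a).

In case (b), the same comparison also bounds $l_H-l^*$ from above. So (A.2) holds with $\sigma=K\eta^{T/2}$, and the proof of Lemma A.1 applies unchanged.

For (c), let $\Sigma(x)=\arg\min_{y\in Y^*(x)}l(x,y)$. Monotonicity makes $Y^*(x)$ convex, so $\Sigma(x)$ is nonempty, compact and convex. The map $Y^*$ is Lipschitz in the Hausdorff metric, so $\Sigma$ has a closed graph by Berge's theorem. Kakutani's theorem gives a fixed point $(\bar x,\bar y)$ of
$$
(x,y)\mapsto\big\{\Pi_X\big(x-\nabla_xl_H(x,y)\big)\big\}\times\Sigma(x).
$$
It is a stationary equilibrium, and $l_H(\bar x,\bar y)=l(\bar x,\bar y)=l^*(\bar x)$.

Put $\epsilon=GK\eta^{T/2}$, and let $\xi$ be a subgradient at $\bar x$ of $l^*$ on the open neighborhood. By (B.1), for all $x$ near $\bar x$,
$$
\langle\xi,x-\bar x\rangle\le l^*(x)-l^*(\bar x)\le l_H(x,\bar y)-l_H(\bar x,\bar y)+\epsilon\|x-\bar x\| .
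$$
Hence $\|\xi-\nabla_xl_H(\bar x,\bar y)\|\le\epsilon$. With $D=\|x^*-\bar x\|$, stationarity gives $\langle\xi,x^*-\bar x\rangle\ge-\epsilon D$. Strong convexity then yields
$$
\bar\delta\le\epsilon D-\frac\mu2D^2\le\frac{\epsilon^2}{2\mu}.\qquad∎
$$

Without the error bound, even the best Cournot equilibrium can stay suboptimal.

**Example B.3.** Take
$$
X=[-1,1],\qquad Y=[-2,2],\qquad f=(y-x)^3,\qquad l=\tfrac12(x-1)^2+y,\qquad r=\tfrac1{48}.
$$
Then $h=y-r(y-x)^3$ is a polynomial, and its iterates converge to $y^*(x)=x$. Also $l^*(x)=(x^2+1)/2$. All hypotheses of Theorem B.2(c) hold except the first inequality of Assumption B.1.

Since $h^{(T)}(x,y)=y+O(|x-y|^3)$, we have $\nabla_xl_H(\bar x,\bar x)=\bar x-1$. So for every $T$ the only stationary equilibrium is $(1,1)$, and its gap is $1/2$. Adding a follower coordinate that affects no cost gives the same conclusion with multiple equilibria.
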